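# THE PRICE OF RANDOM AGENT AND LINK FAILURES IN MULTI-AGENT CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that, independently in each round, agents are ON with probability $\alpha$ and links fail with probability $p$. The randomized dual consensus ADMM (DC-ADMM) has been observed to slow down by the factor $1/\beta$, where $\beta=\alpha^2(1-p)$. This paper asks how much of this loss is unavoidable. We consider convex problems with a coupling equality constraint, a saddle point and solvable local subproblems. On every connected graph with conductance $\Phi$ and all degrees of order $\Delta$, we reach normalized accuracy $\epsilon$ with probability $9/10$ in
$$\tilde{\mathcal O}\Big(\frac{1}{\Phi\epsilon}\Big(1+\frac1{\beta\Delta}\Big)+\frac1\alpha\Big)$$
rounds. The method needs no server. It assumes a known topology, known failure probabilities and problem scales, and a shared random seed. For zero-respecting methods, we prove a lower bound that matches up to logarithms in the worst case over such graphs, and individually on expanders, ring lattices and sufficiently dense random geometric graphs. On these networks the price of failures is therefore $1+1/(\beta\Delta)$. In contrast, randomized DC-ADMM pays $1/\beta$ in the mean on every graph.

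***Index Terms***— Distributed optimization, multi-agent network, random failures, round complexity, variance reduction

## 1. INTRODUCTION

Resource allocation, load control and regression with column-partitioned data all lead to the problem
$$(\mathsf P)\qquad \min_{x_1,\dots,x_N}\ \sum_{i=1}^N\phi_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^N E_ix_i=q\in\mathbb R^M. \tag{1}$$
Here agent $i$ owns the matrix $E_i$ and the convex cost $\phi_i$, which may be nonsmooth and extended-valued.

DC-ADMM [2] solves (P) through exchanges between neighbors. Following [4], Chang [1, 3] extended it to randomly ON/OFF agents and failing links, with an $\mathcal O(1/k)$ rate in the mean. Related methods are studied in [5, 6]. In the experiments of [1], halving the link success probability doubles the number of iterations, and halving $\alpha$ quadruples it. This was attributed to the probability $\beta$ that a given link is usable. The question is whether this law belongs to the algorithm or to the network.

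Optimal round complexities for nonsmooth convex problems are known for fixed networks [7] and, in the worst case, for time-varying networks [8]. Acceleration under random link activations is studied in [9]. These bounds involve spectral quantities of the gossip process. An agent mixes its value only when it is ON, so such quantities deteriorate as $\alpha\to0$, however dense the graph is. With a reliable server, accelerated methods tolerate sampling of the agents [10, 11], and about $\sqrt N$ of them per step preserve the accelerated rate [10]. The model of [1] has no server. Moreover, an agent must be ON once to receive a query and again to answer it.

In this paper we obtain three results.

- Theorem 1 gives a method for every connected graph. In its leading term, failures cost only the factor $1+1/(\beta\delta)$ up to logarithms, where $\delta$ is the minimum degree.
- Theorem 2 gives a lower bound for zero-respecting methods on every graph. On the nearly regular networks of Corollary 1, the two bounds match up to logarithms for all $\alpha$ and $p$.
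- Proposition 1 shows that randomized DC-ADMM pays $1/\beta$ in the mean on every graph, at small enough $\epsilon$.

For example, take the complete graph with $p=0$ and $\alpha=N^{-1/2}$. The proposed method needs $\tilde{\mathcal O}(1/\epsilon+\sqrt N)$ rounds, while the lower bound for DC-ADMM is $\Omega(N/\epsilon)$.

The key observation is that the number of agents who can both receive and answer within a time window grows quadratically with its length. We turn this into a protocol that estimates network averages with *standard deviation* inversely proportional to the time spent. We then design an accelerated iteration for which this accuracy suffices.

Several tools are borrowed. We use double smoothing of the dual [12], the anchoring of [10, 13], and nested and recursive gradient estimators [14, 15]. The routing combines lifted Markov chains [16] with the random projection argument of the cut-matching game [17]. The lower bound uses an alternating chain as in [18, 7], and the zero-respecting notion of [19].

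## 2. NETWORK MODEL AND ASSUMPTIONS

The network is an undirected graph on $N\ge2$ agents, with degrees $d_i$, minimum degree $\delta$ and maximum degree $\Delta$. Let $P$ be its simple random walk, $\pi_i=d_i/\sum_jd_j$, and $Q(i,j)=\pi_iP(i,j)$. The conductance is
$$\Phi=\min_{0<\pi(S)\le1/2}Q(S,S^c)/\pi(S).$$
Let $D\geq1$ be the largest distance between two disjoint sets of $\lceil N/4\rceil$ agents.

In each round, each agent is ON with probability $\alpha\in(0,1]$ and each link fails with probability $p\in[0,1)$. All these events are independent. A link is *active* if it does not fail and both ends are ON, which has probability $\beta=\alpha^2(1-p)$. ON agents first compute, and then make one exchange over their active links.

Write $r_i(x)=E_ix-q/N$. The local subproblem is that of [1]:
$$x_i(y;c)\in\arg\min_x\Big\{\phi_i(x)+y^Tr_i(x)+\frac1{2c}\|r_i(x)\|^2\Big\},\qquad c>0. \tag{2}$$

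**Assumption 1** **(a)** *The graph is connected.* **(b)** *Each $\phi_i$ is proper, closed and convex, and the minima in (2) are attained.* **(c)** *The Lagrangian of* (P) *has a saddle point $(x^\star,y^\star)$ with $\|y^\star\|\le R$ and $\frac1N\sum_i\|r_i(x_i^\star)\|^2\le G^2$.*

**Assumption 2** *The agents know the graph, the numbers $\alpha,p,G,R$ and the round index. They share a random seed.*

Accuracy is measured by
$$\mathrm{err}(x)=\Big|\frac1N\sum_i\big(\phi_i(x_i)-\phi_i(x_i^\star)\big)\Big|+R\,\Big\|\frac1N\sum_ir_i(x_i)\Big\|.$$
Throughout, $0<\epsilon\le GR/24$. The notation $\tilde{\mathcal O}$ hides a fixed power of $\log(NMGR/(\beta\epsilon))$.

A method is *zero-respecting* if it obeys the following rules. Each agent has a set of known coordinates of $\mathbb R^M$, initially the support of $q$. It may solve (2) for any $c$ and any $y$ supported on this set, and then learns the support of $E_ix_i(y;c)$. Over an active link, it learns the coordinates that its neighbor knew before the exchange. Its output $x_i$ has $E_ix_i$ supported on known coordinates. Message sizes and the number of local solves are unrestricted.

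## 3. REVIEW OF RANDOMIZED DC-ADMM

In the notation of [1], put $z_{ij}=t_{ij}-u_{ij}/c$ and $\bar z_i=\frac1{d_i}\sum_jz_{ij}$. Each ON agent computes
$$x_i=x_i(\bar z_i;2cd_i),\qquad y_i=\bar z_i+\frac{r_i(x_i)}{2cd_i}, \tag{3}$$
and each active link updates, in both directions,
$$z_{ij}\leftarrow y_j+\tfrac12(z_{ij}-z_{ji}). \tag{4}$$
All other variables are left unchanged. Every link keeps its weight in $\bar z_i$, however old its value is. As a result, having many neighbors does not compensate for rarely active links.

**Proposition 1** *Fix a connected graph, and let $\epsilon/(GR)$ be sufficiently small in terms of $\Delta$. There is an instance satisfying Assumption 1 on which randomized DC-ADMM, started from zero with any $c>0$, has*
$$R\,\Big\|\mathbb E\Big[\frac1N\sum_ir_i(x_i^k)\Big]\Big\|>\epsilon\qquad\text{for all }k\le\frac{DGR}{96e\,\beta\epsilon}.$$
*The same holds for the running averages of the iterates.*

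This is the in-the-mean criterion of [1, Theorem 1]. The proof is in Section 6.

## 4. PROPOSED RELAYED DUAL METHOD

The agents maintain a single *record*, which is the state of one iteration on the dual problem. Agents that were recently ON pass it to those that are ON now.

### 4.1. The multilevel dual iteration

Set
$$\epsilon_0=\frac{\epsilon}{200},\quad c=\frac{G^2}{\epsilon_0},\quad\mu=\frac{\epsilon_0}{R^2},\quad L=c+\mu,\quad\kappa=\frac L\mu,\quad\tau=\frac1{\sqrt{2\kappa}}.$$
Let $F_i(y)$ be $\frac\mu2\|y\|^2$ minus the optimal value of (2), and let $F=\frac1N\sum_iF_i$. By conjugate duality, $F_i$ is $\mu$-strongly convex and $L$-smooth, with
$$\nabla F_i(y)=\mu y-r_i(x_i(y;c)).$$

The iteration uses the network through calls $\mathsf{Avg}_j(v;\sigma)$, where $v_i$ is a vector that agent $i$ can compute from the record and $\sigma$ is a scale. Write $\|v\|_N^2=\frac1N\sum_i\|v_i\|^2$. We require the answer to be $\frac1N\sum_iv_i+e$, where, conditionally on the past,
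$$\mathbb Ee=0,\qquad\mathbb E\|e\|^2\le4^{-j-4}\big(\|v\|_N^2+\sigma^2\big). \tag{5}$$
Let $\mathsf{Diff}_j(y,y')$ be the call with $v_i=\nabla F_i(y)-\nabla F_i(y')$ and $\sigma=\mu\|y-y'\|$. It returns zero if $y=y'$.

Let $J$ be the least positive integer with $\tau2^J\ge16(J+2)$. Put $\gamma_j=2^{-j-1}$ for $0\le j<J$ and $\gamma_J=2^{-J}$, so that $\sum_j\gamma_j=1$. Divide $\{1,\dots,2^J\}$ into consecutive *$j$-blocks* of length $2^j$.

> **Algorithm 1** $\mathsf{Stage}(w,h)$
>
> For $t=1,\dots,2^J$:
> 1. For $0\le j\le J$, let $u_t^j,z_t^j$ be the averages of the iterates $u,z$ over the $j$-block preceding that of $t$. In the first $j$-block, both equal $w$.
> 2. Put $\hat u_t=\sum_j\gamma_ju_t^j$, $\hat z_t=\sum_j\gamma_jz_t^j$ and $y_t=(1-\tau)\hat u_t+\tau\hat z_t$.
> 3. Form $g_t=h+\mathsf{Diff}_0(y_t,u_t^1)+\sum_{j=1}^{J-1}\mathsf{Diff}_j(u_t^j,u_t^{j+1})$. The level-$j$ call is made at the start of each $j$-block, and its answer is reused throughout the block.
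> 4. Set $z_t=\hat z_t-g_t/(2L\tau)$ and $u_t=(1-\tau)\hat u_t+\tau z_t$.
>
> Return $2^{-J}\sum_tu_t$.

> **Algorithm 2** Relayed dual method for solving (P)
>
> 1. Set $w=0$ and $S=\lceil\log_2\kappa\rceil$.
> 2. Repeat $S$ times: $h\leftarrow\mathsf{Avg}_J((\nabla F_i(w))_i;G)$; $w\leftarrow\mathsf{Stage}(w,h)$.
> 3. Set $h\leftarrow\mathsf{Avg}_J((\nabla F_i(w))_i;G)$.
> 4. Repeat $S$ times: $w^+\leftarrow\mathsf{Stage}(w,h)$; $h\leftarrow h+\mathsf{Diff}_J(w^+,w)$; $w\leftarrow w^+$.
> 5. Deliver $w$ to all agents. Agent $i$ outputs $x_i(w;c)$.

The record consists of $\mathcal O(J)$ vectors.

### 4.2. Averaging schedules

Averaging should take about $1/\Phi$ hops, and no hop should rely on a few neighbors. Put $d=\delta/3$.

A *schedule* is a time-inhomogeneous Markov chain with $\ell$ steps on states (agent, label). It has at most three labels at each time, and one label at the first and last times. Each row of each transition matrix is of one of two kinds.

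- A *moving* row goes to neighbors of the current agent, giving each neighbor total probability at most $1/d$.
- A *waiting* row goes deterministically to a state of the same agent whose next row is moving.

The first and last steps have only moving rows. When the chain starts from $\pi$, the agent must have law $\pi$ at all times.

We number the matrices backwards, so that the $\ell$-step kernel is $\Pi=P_\ell\cdots P_1$. For a vector-valued function $v$ on the agents, write $\mathrm{Var}_\pi(v)=\sum_i\pi_i\|v_i-\sum_j\pi_jv_j\|^2$.

**Lemma 1** *Every connected graph has a schedule with $\ell=\mathcal O(\Phi^{-1}\log^3N)$ and $\mathrm{Var}_\pi(\Pi v)\le\frac14\mathrm{Var}_\pi(v)$ for all $v$.*

The schedule depends only on the graph and is fixed in advance.

### 4.3. Implementing a call

Let $\Lambda=\lceil C\log(NMGR/(\beta\epsilon))\rceil\geq16$, with $C$ a large absolute constant. A level-$j$ call uses the precision
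$$m=\max\big\{\Lambda,\lceil64\cdot2^j\sqrt{\Delta/\delta}\,\rceil\big\}.$$
Put $a=\alpha/5$, $b=(1-p)/8$ and $n_0=\lceil m+32m/(a^2bd)\rceil$. Each matrix $P_h$ is applied during one *window*, whose type is chosen as follows.

- **Exact**, if $d<32m$. The window has $\lceil\Lambda/\beta\rceil$ rounds. Every agent is called *live*, collects the values of all its neighbors, and applies $P_h$ exactly.
- **Short**, if $d\ge32m$ and $an_0\le1$. The window has $\nu=1$ frame of $n=n_0$ rounds.
- **Long**, otherwise. The window has $\nu=\lceil8mn/(bd)\rceil$ frames of $n$ rounds, where $n$ is the least positive integer with $(1+n/b)e^{-an}\le(4m)^{-4}$.

We now describe short and long windows.

**Sources and flags.** A waiting row needs no communication, since its value was computed one window earlier. Each agent therefore has two *sources*: the values it computed in the previous window, and those from the window before that.

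An event of probability $\theta$ can be used to generate $k$ independent flags of probability $\theta/k$, each of which implies the event. In this way, each ON event generates five flags of probability $a$: a listening flag and, for each source, a speaking flag of each of two types A and B. Using the shared seed, each non-failure of a link generates eight link flags of probability $b$, one for each direction, source and type.

An agent is *live* if it has a listening flag in every frame. This has probability $\rho^\nu$, where $\rho=1-(1-a)^n$. The agent represents its live indicator as the maximum of four independent *hold flags* of probability $\eta$, where $(1-\eta)^4=1-\rho^\nu$. There is one hold flag of each type for each of the next two windows. After an exact window, all hold flags are raised.

Agents send the record, their values and their flags. Agent $i$ *hears* a neighboring source $e$ if the A hold flag of $e$ is raised and, in some listening round of $i$, so are its A speaking flag and its A link flag towards $i$.

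**Weights.** Let $\omega_t=a(1-a)^{t-1}$, and let $t_i^f$ be the first listening round of $i$ in frame $f$. Let $I_{ie}^f$ indicate that the *first* B speaking flag of $e$ in that frame occurs at $t_i^f$, and that its B link flag towards $i$ is then raised. With $H_e$ the B hold flag, put
$$X_{ie}=\frac{H_e}{\eta}\cdot\frac1\nu\sum_{f=1}^\nu\frac{I_{ie}^f}{b\,\omega_{t_i^f}}. \tag{6}$$

**Update.** Consider a moving row $s$ at a live agent $i$. Let $P_h(s,e)$ be its probability of moving to a state whose value is stored in source $e$. Let $v_{se}$ be the conditional mean of the value given this move.

The agent samples $m$ independent sources from $P_h(s,\cdot)$ as follows. It generates independent Poisson processes of rates $P_h(s,e)$, coupled with the hearing events so that a point in $[0,4m]$ implies that $e$ is heard. Lemma 2 below shows that this coupling exists. The samples are the labels of the first $m$ points of the superposition. With $\tilde v_s$ the sample mean of the $v_{se}$, the agent sets
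$$v_s^+=\tilde v_s+\sum_eP_h(s,e)X_{ie}(v_{se}-\tilde v_s). \tag{7}$$

**The call.** A call begins with a hand-over window, in which live agents only copy the record from the agents that were live in the previous window. They take $v_i/(N\pi_i)$ as their initial values. The schedule is then run $\Lambda$ times. Finally, the live agents round each coordinate by
$$x\mapsto\zeta\lfloor x/\zeta+U\rfloor,\qquad\zeta=2^{-j-3}\sigma/\sqrt M, \tag{8}$$
where $U$ is a fresh shared uniform variable on $[0,1)$. They update the record with this answer. Every computation is deferred to the agent's next ON round.

Step 5 of Algorithm 2 uses repeated hand-over windows with $m=\Lambda$. Since (8) preserves zeros, the method is zero-respecting.

### 4.4. Main results

**Theorem 1** *Under Assumptions 1 and 2, with probability at least $9/10$, Algorithm 2 outputs $x$ with $\mathrm{err}(x)\le\epsilon$ within*
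$$\tilde{\mathcal O}\left(\sqrt{\frac\Delta\delta}\;\frac1\Phi\Big(1+\frac1{\beta\delta}\Big)\frac{GR}\epsilon+\frac1\alpha\right)$$
*rounds. An ON agent solves at most two subproblems per round, and a message contains $\mathcal O(\log(GR/\epsilon))$ vectors.*

**Theorem 2** *For every connected graph, there is an instance satisfying Assumption 1, with $M=\lfloor GR/(6\epsilon)\rfloor$, on which every zero-respecting method needs*
$$\Omega\left(D\Big(1+\frac1{\beta\Delta\log(2N)}\Big)\frac{GR}\epsilon+\frac1\alpha\right)$$
*rounds to achieve $\mathrm{err}(x)\le\epsilon$ with probability $9/10$. The logarithm can be omitted if $GR/\epsilon\ge24\log_2(2N)$.*

**Corollary 1** *Under Assumptions 1 and 2, consider graphs with $\Delta=\mathcal O(\delta)$ and $D\Phi\ge1/\mathrm{polylog}\,N$. For all $\alpha$ and $p$, the optimal round complexity of zero-respecting methods is*
$$\tilde\Theta\left(D\Big(1+\frac1{\alpha^2(1-p)\Delta}\Big)\frac{GR}\epsilon+\frac1\alpha\right).$$

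The corollary covers complete graphs and nearly regular expanders. With high probability, it covers random geometric graphs in the unit square whose radius $\varrho\le1$ satisfies $N\varrho^2\ge C'\log N$ for a large constant $C'$. These are nearly regular with $\Phi=\Theta(\varrho)$ [20], and have $D=\Theta(1/\varrho)$.

It also covers rings in which each agent is joined to its $\Delta$ nearest agents, where $\Phi=\Theta(\Delta/N)$ and $D=\Theta(N/\Delta)$. By varying $N$, these rings show that Theorem 1 is worst-case optimal, up to logarithms, among nearly regular graphs of any given order of degree and conductance.

## 5. PROOF OF THEOREM 1

### 5.1. Proof of Lemma 1

**Mixing one scalar function.** Let $g$ be a nonconstant real function on the agents, shifted to have $\pi$-median zero. Choose $\psi_i\in[-1,1]$ with $\sum_i\pi_i\psi_i=0$ and $\psi_i=\operatorname{sgn}g_i$ whenever $g_i\ne0$. Put $\theta=\Phi/2$. For every set $S$ we have $\theta|\sum_{i\in S}\pi_i\psi_i|\le Q(S,S^c)/2$. The max-flow min-cut theorem therefore gives an antisymmetric $f$ with
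$$|f|\le Q/2,\qquad\sum_jf(i,j)=\theta\pi_i\psi_i.$$

Define a chain $(Y_t,\xi_t)$ with labels $\xi=\pm1$ and initial law $\pi_i(1+\xi\theta\psi_i)/2$. From $(i,\xi)$, move to $j$ with probability proportional to $Q(i,j)+\xi f(i,j)$. This probability is at most $3/d_i\le1/d$.

After the move, the law is $\pi_j(1-\xi\theta\psi_j)/2$. If $\xi\psi_j<0$, flip the label with probability $2\theta|\psi_j|/(1+\theta|\psi_j|)$. This flips mass $\theta\pi_j|\psi_j|$ at $j$ and restores the initial law, so the chain is stationary.

Let $\Gamma=g|g|$, $W=\sum_i\pi_ig_i^2$, $T=\lceil1/\Phi\rceil$ and
$$Z=\max_{t\le T}\mathbb E|\Gamma(Y_t)-\Gamma(Y_0)|.$$
By stationarity,
$$\mathbb E[(\xi_T-\xi_0)\Gamma(Y_T)]=\mathbb E[\xi_0(\Gamma(Y_0)-\Gamma(Y_T))]\le Z.$$
When $\psi_j\neq0$, the state $(j,\operatorname{sgn}\psi_j)$ has mass at least $\pi_j/2$. The Markov property thus gives, for $1\le t\le T$,
$$\mathbb E[(\xi_t-\xi_{t-1})\Gamma(Y_T)]=2\theta\sum_j\pi_j\psi_j\,\mathbb E[\Gamma(Y_T)\mid Y_t=j,\ \xi_t=\operatorname{sgn}\psi_j]\ge2\theta(W-2Z).$$
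Summing over $t$ and using $2\theta T\ge1$ yields $Z\ge W/3$. Also $|\Gamma_i-\Gamma_j|\le|g_i-g_j|(|g_i|+|g_j|)$. By Cauchy–Schwarz, some $1\le t\le T$ satisfies
$$\mathbb E\big(g(Y_t)-g(Y_0)\big)^2\ge W/36\ge\mathrm{Var}_\pi(g)/36. \tag{9}$$

**Contracting one vector function.** Let $v\neq0$ be vector-valued with $\pi$-mean zero, and let $\|\cdot\|_\pi$ denote the $L^2(\pi)$ norm. Let $g$ be the inner product of $v$ with a standard Gaussian vector. By the Paley–Zygmund inequality, $\mathrm{Var}_\pi(g)\ge\|v\|_\pi^2/2$ with probability at least $1/12$. With $\lambda=2\ln(13N^2)$, the bounds $(g_i-g_j)^2\le\lambda\|v_i-v_j\|^2$ all hold with probability at least $12/13$.

Fix a $g$ with both properties, and let $K$ be the kernel from $Y_0$ to $Y_t$ in (9). Then
$$2\langle v,v-Kv\rangle_\pi=\mathbb E\|v(Y_t)-v(Y_0)\|^2\ge\|v\|_\pi^2/(72\lambda).$$
Hence $\|v-Kv\|_\pi\ge2c_0\|v\|_\pi$, where $c_0=1/(288\lambda)$. There are two cases.

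- If $\|v-P^tv\|_\pi\le c_0\|v\|_\pi$, take $H=(K+P^t)/2$. The parallelogram law gives $\|Hv\|_\pi^2\le(1-c_0^2/4)\|v\|_\pi^2$. This kernel is realized with three labels, drawn in the first move and dropped in the last.
- Otherwise, take $H=P\frac{I+P}2P^t$. For $x\in[-1,1]$ we have $1-(x^{t+1}(1+x)/2)^2\ge(1-x^t)^2/8$. Since $P$ is self-adjoint, $\|Hv\|_\pi^2\le(1-c_0^2/8)\|v\|_\pi^2$. Here a fair label drawn in the first move decides whether the second step waits.

In both cases, $H$ is the kernel of a schedule with at most $T+2$ steps.

**Contracting all functions.** Start with the centered version of $v_i=\mathbf e_i/\sqrt{\pi_i}\in\mathbb R^N$, where $\mathbf e_i$ is a unit vector, and apply the previous step repeatedly. For the product $\Pi$ built so far, $\|\Pi v\|_\pi$ is the Hilbert–Schmidt norm of $\Pi$ on mean-zero functions. Its square starts at $N-1$ and falls below $1/4$ after $\mathcal O(c_0^{-2}\log N)$ factors. This norm bounds the operator norm. ∎

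### 5.2. Accuracy of a call

We first analyze an *ideal run* on the same probability space. In it:

- every agent knows the record and computes its values, whether live or not;
- sampled sources are used whether heard or not, and exact windows always succeed;
- each call returns the rounding (8) of the $\pi$-mean of the final values.

For this purpose, a non-live agent uses an independent listening pattern drawn from the law conditioned on being live. The pattern used thus always has this conditional law, and it is independent of the hold flags. Each flag is used in only one window, so the variables used in a window are independent of those used earlier. Section 5.4 shows that the real and ideal runs agree with high probability.

**Lemma 2** *Every window has $\tilde{\mathcal O}(m(1+1/(\beta\delta)))$ rounds. In a short or long window of the schedule, the following hold.*

**(a)** *Given all listening patterns, an agent hears its neighboring sources independently, each with probability at least $4m/d$.*

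**(b)** *Given all listening patterns, $X_{ie}$ has mean one, and weights belonging to different sources are independent.*

**(c)** *Unconditionally, $\mathrm{Var}X_{ie}\le d/m$, and $0\le\mathrm{Cov}(X_{ie},X_{i'e})\le d/m^2$ for $i\ne i'$.*

*Proof.* Different sources have independent flags, and a first speaking flag occurs at time $t$ with probability $\omega_t$. This proves (b) and the independence in (a). The hearing probability is at least $\eta(1-(1-ab)^\nu)$.

The time $t_i^f$ has law $\omega_t/\rho$ on $\{1,\dots,n\}$. So a summand of (6) has second moment $n/(\rho b)$, and the product of the summands of two agents in one frame has mean $1/\rho$. Frames are independent, and therefore
$$\mathbb EX_{ie}^2=\frac1\eta\Big(1+\frac{n/(\rho b)-1}\nu\Big),\qquad\mathbb EX_{ie}X_{i'e}=\frac1\eta\Big(1+\frac{1/\rho-1}\nu\Big)\in\Big[1,\frac1{\eta\rho}\Big].$$

In a short window, $\rho\ge an/2$, $\eta\ge an/8$, $a^2bn\ge32m/d$ and $n\ge m$. Hence
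$$\mathbb EX_{ie}^2\le\frac{16}{a^2bn}\le\frac dm,\qquad\frac1{\eta\rho}\le\frac{16}{a^2n^2}\le\frac d{m^2},\qquad\eta ab\ge\frac{4m}d.$$

In a long window, $\nu\le1+n/b$, so $1-\rho^\nu\le(4m)^{-4}$ and $\eta,\rho\ge1-1/(4m)$. It follows that
$$\frac1{\eta\rho}-1\le\frac1m\le\frac d{m^2},\qquad\mathbb EX_{ie}^2\le2\Big(1+\frac d{8m}\Big)\le\frac dm.$$
Moreover $an\ge4$, so $ab\nu\ge32m/d$ and $1-(1-ab)^\nu\ge16m/d$. This gives (a), using only $\eta\ge1/4$.

The length bound is immediate for exact and short windows. A long window has at most $n+8mn^2/(bd)$ rounds, where $n=\mathcal O(a^{-1}\log(m/\beta))$ and $a^{-1}<n_0$. ∎

A Poisson process of rate at most $1/d$ has a point in $[0,4m]$ with probability at most $4m/d$. Part (a) therefore justifies the coupling in Section 4.3.

**Lemma 3** *In the ideal run, every call satisfies (5).*

*Proof.* **One window.** Condition on the input values $v$. Let $\bar v_s=(P_hv)_s$, and let $V_s$ be the variance of $v$ under row $s$. Let $\varpi$ be the law of the row index when the schedule starts from $\pi$, and put $V=\sum_s\varpi_sV_s$. We claim that the errors $o_s=v_s^+-\bar v_s$ satisfy
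$$\mathbb Eo_s=0,\qquad\mathbb E\|o_s\|^2\le\frac{2V_s}m,\qquad\mathbb E\Big\|\sum_s\varpi_so_s\Big\|^2\le\frac{3V}{m^2}. \tag{10}$$

Exact windows and waiting rows have no error. For the remaining rows, (7) gives $o_s=o_s'-o_s''$, where
$$o_s'=\sum_eP_h(s,e)(X_{ie}-1)(v_{se}-\bar v_s),\qquad o_s''=(\tilde v_s-\bar v_s)\sum_eP_h(s,e)(X_{ie}-1).$$
Given the listening patterns and all B flags, $\tilde v_s$ has mean $\bar v_s$ and variance at most $V_s/m$. Thus both terms have mean zero, and every $o'$ is uncorrelated with every $o''$. Lemma 2 and $P_h(s,e)\le1/d$ give
$$\mathbb E\|o_s'\|^2\le V_s/m,\qquad\mathbb E\|o_s''\|^2\le V_s/m^2.$$
By convexity, $\mathbb E\|\sum_s\varpi_so_s''\|^2\le V/m^2$.

For $o'$, write $\sum_s\varpi_so_s'=\sum_{i,e}(X_{ie}-1)A_{ie}$. Let $w_{ie}$ be the sum of $\varpi_sP_h(s,e)$ over the moving rows at agent $i$. Since $\pi_i\le1/\delta$, we have $w_{ie}\le1/d^2$ and $\sum_iw_{ie}\le1/d$. Cauchy–Schwarz gives $\|A_{ie}\|^2\le w_{ie}V_{ie}$, with $V_{ie}\geq0$ and $\sum_{i,e}V_{ie}\le V$. Different sources are uncorrelated, so
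$$\mathbb E\Big\|\sum_s\varpi_so_s'\Big\|^2\le\frac dm\sum_{i,e}\|A_{ie}\|^2+\frac d{m^2}\sum_e\Big(\sum_i\|A_{ie}\|\Big)^2\le\frac V{dm}+\frac V{m^2}.$$
Since $d\ge m$, this proves (10).

**One run of the schedule.** The update commutes with adding a constant, so assume that the input $v$ has $\pi$-mean zero. Let $V^h$ be the expectation of $V$ in window $h$. Applying $P_h$ lowers the expected weighted second moment of the values by $V^h$, and the errors add at most $2V^h/m$. Hence $\sum_hV^h\le2\,\mathrm{Var}_\pi(v)$, regardless of $\ell$.

The output is $\Pi v+\sum_hP_\ell\cdots P_{h+1}o^h$, and the error terms are martingale differences. By (10), Jensen's inequality and Lemma 1, the expected $\mathrm{Var}_\pi$ of the output is at most
$$(1/4+4/m)\mathrm{Var}_\pi(v)\le\mathrm{Var}_\pi(v)/2.$$
Its $\pi$-mean is unbiased, with variance at most $6\,\mathrm{Var}_\pi(v)/m^2$.

**The whole call.** The initial values have $\pi$-mean $\frac1N\sum_iv_i$, and their $\mathrm{Var}_\pi$ is at most $(\Delta/\delta)\|v\|_N^2$. Summing a geometric series, the final $\pi$-mean is unbiased with variance at most
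$$12(\Delta/\delta)\|v\|_N^2/m^2\le4^{-j-4}\|v\|_N^2.$$
The rounding is unbiased and adds variance at most $M\zeta^2/4=4^{-j-4}\sigma^2$. ∎

### 5.3. Convergence of the ideal run

Write $\mathrm{gap}_f(y)=f(y)-\min f$, and let
$$B(y,y')=F(y)-F(y')-\nabla F(y')^T(y-y').$$
Smoothness and convexity of the $F_i$ give
$$\tfrac1N\textstyle\sum_i\|\nabla F_i(y)-\nabla F_i(y')\|^2\le2LB(y,y'). \tag{11}$$
In a $\mathsf{Diff}_j(y,y')$ call, $\sigma\le\|v\|_N$ by strong convexity. By (5) and (11), its conditional error variance is at most
$$4^{-j-2}L\,\inf_{y''}\big(B(y,y'')+B(y',y'')\big). \tag{12}$$

**Lemma 4** *Given $w$ and $h$, let $f(y)=F(y)+(h-\nabla F(w))^Ty$. Then $w^+=\mathsf{Stage}(w,h)$ satisfies $\mathbb E\,\mathrm{gap}_f(w^+)\le\mathrm{gap}_f(w)/16$.*

*Proof.* Let $y^f$ minimize $f$. Since $u_t^J=w$, the estimator telescopes to $g_t=\nabla f(y_t)+\sum_{j<J}e_t^j$, where $e_t^j$ is the error of the current level-$j$ call. Put
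$$Z_t=\sum_j\gamma_j\|z_t-z_t^j\|^2,\qquad B_t=\sum_j\gamma_jB(u_t^j,y_t),$$
$$\Psi(u,z)=(1-\tau)\,\mathrm{gap}_f(u)+L\tau^2\|z-y^f\|^2.$$
We have $u_t-y_t=\tau(z_t-\hat z_t)$ and $\|z_t-\hat z_t\|^2\le Z_t$. Smoothness and convexity at $y_t$ give
$$f(u_t)\le(1-\tau)\Big(\sum_j\gamma_jf(u_t^j)-B_t\Big)+\tau f(y^f)+\tau\nabla f(y_t)^T(z_t-y^f)+\frac{L\tau^2}2Z_t.$$
The update of $z_t$ gives
$$\tau g_t^T(z_t-y^f)=L\tau^2\Big(\sum_j\gamma_j\|z_t^j-y^f\|^2-\|z_t-y^f\|^2-Z_t\Big).$$
Combining these and using $\tau\le1/2$,
$$\tau\,\mathrm{gap}_f(u_t)+\Psi(u_t,z_t)\le\sum_j\gamma_j\Psi(u_t^j,z_t^j)-\frac{B_t}2-\frac{L\tau^2}2Z_t-\tau\sum_{j<J}(e_t^j)^T(z_t-y^f). \tag{13}$$

The point $z_t^j$ is determined before the level-$j$ call is made, so $\mathbb E(e_t^j)^T(z_t^j-y^f)=0$. For the remaining part,
$$-\tau(e_t^j)^T(z_t-z_t^j)\le\frac{L\tau^2\gamma_j}2\|z_t-z_t^j\|^2+\frac{\|e_t^j\|^2}{2L\gamma_j}.$$
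Bound the infimum in (12) by its value at $y''=y_t$. Since $4^{-j}=4\gamma_j^2$ and $\gamma_j\le2\gamma_{j+1}$,
$$\sum_{j<J}\frac{\mathbb E\|e_t^j\|^2}{2L\gamma_j}\le\sum_{j<J}\frac{\gamma_j}8\,\mathbb E\big[B(u_t^j,y_t)+B(u_t^{j+1},y_t)\big]\le\frac38\mathbb EB_t.$$
The last three terms of (13) therefore have nonpositive total expectation.

As $\Psi$ is convex and nonnegative, $\sum_t\Psi(u_t^j,z_t^j)\le2^j\Psi(w,w)+\sum_t\Psi(u_t,z_t)$. Also $\sum_j\gamma_j2^j=1+J/2$, and $\Psi(w,w)\le2\,\mathrm{gap}_f(w)$ because $L\tau^2=\mu/2$. Summing (13) gives
$$\tau\sum_t\mathbb E\,\mathrm{gap}_f(u_t)\le(J+2)\,\mathrm{gap}_f(w).$$
Convexity and the choice of $J$ complete the proof. ∎

**Lemma 5** *For $x_i=x_i(y;c)$, we have $\mathrm{err}(x)\le5\epsilon_0+\|\nabla F(y)\|^2/(2\mu)$. At the minimizer of $F$, we have $\frac1N\sum_i\|\nabla F_i\|^2\le2G^2$. Finally, $\mathrm{gap}_F(0)\le\kappa\epsilon_0/2$.*

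*Proof.* Let $\phi^\star=\frac1N\sum_i\phi_i(x_i^\star)$, $A=\frac1N\sum_i\phi_i(x_i)-\phi^\star$, $r=(r_i(x_i))_i$ and $\bar r=\frac1N\sum_ir_i(x_i)$. The saddle point gives $A\ge-R\|\bar r\|$. Comparing $x_i$ with $x_i^\star$ in (2) gives $A+y^T\bar r+\|r\|_N^2/(2c)\le\epsilon_0/2$. Since $\mu y=\bar r+\nabla F(y)$,
$$A+\frac{\|\bar r\|^2}{2\mu}+\frac{\|r\|_N^2}{2c}\le\frac{\epsilon_0}2+\frac{\|\nabla F(y)\|^2}{2\mu}. \tag{14}$$
The first claim follows from
$$\mathrm{err}(x)\le A+3R\|\bar r\|\le A+\|\bar r\|^2/(2\mu)+9\epsilon_0/2.$$

At the minimizer, (14) and $A+\|\bar r\|^2/(2\mu)\ge-\epsilon_0/2$ give $\|r\|_N^2\le2G^2$. There $\nabla F_i=\bar r-r_i(x_i)$, which proves the second claim.

The comparison with $x^\star$ also gives $F\ge-\phi^\star-G^2/(2c)$, while $A\ge-R\|\bar r\|$ gives $F(0)\le-\phi^\star+cR^2/2$. This proves the third claim. ∎

We also use the following fact. If $f$ is $\mu$-strongly convex with minimizer $y^f$, and $f'(y)=f(y)+e^Ty$, then
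$$\mathrm{gap}_{f'}(w)\le\mathrm{gap}_f(w)+e^T(w-y^f)+\frac{\|e\|^2}{2\mu}\le2\,\mathrm{gap}_f(w)+\frac{\|e\|^2}\mu. \tag{15}$$

**Steps 2 and 3 of Algorithm 2.** Given $w$, let $e=h-\nabla F(w)$. By (5), (11), Lemma 5 and $4^{-J}\le\mu/(2L)$,
$$\frac{\mathbb E\|e\|^2}\mu\le\frac{4L\,\mathrm{gap}_F(w)+5G^2}{512L}\le\frac{\mathrm{gap}_F(w)+\epsilon_0}{100}.$$
Applying (15), then Lemma 4, then (15) again yields
$$\mathbb E\,\mathrm{gap}_F(w^+)\le\frac{\mathrm{gap}_F(w)}4+\frac{9\,\mathbb E\|e\|^2}{8\mu}\le\frac{\mathrm{gap}_F(w)+\epsilon_0}2.$$
The expected gap is thus at most $\kappa\epsilon_0$ throughout Step 2, and at most $2\epsilon_0$ at its end. After Step 3, $\mathbb E\|h-\nabla F(w)\|^2\le\mu\epsilon_0$. The function $f$ of Lemma 4 then has $\mathbb E\,\mathrm{gap}_f(w)\le5\epsilon_0$.

**Step 4.** Each repetition adds $e^Ty$ to $f$, where $e$ is the error of $\mathsf{Diff}_J(w^+,w)$. By (12) with $y''=y^f$ and Lemma 4, $\mathbb E\|e\|^2\le\mu\,\mathrm{gap}_f(w)/4$. By (15), each repetition therefore at least halves the expected gap of the current $w$ for the current $f$.

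The errors are martingale differences, and $h=\nabla f(w)$. At termination,
$$\mathbb E\|h-\nabla F(w)\|^2\le3.5\,\mu\epsilon_0,\qquad\mathbb E\|h\|^2\le2L\cdot2^{-S}\cdot5\epsilon_0\le10\,\mu\epsilon_0.$$
Hence $\mathbb E\|\nabla F(w)\|^2\le27\mu\epsilon_0$, and Lemma 5 gives $\mathbb E\,\mathrm{err}(x)\le18.5\,\epsilon_0$. By Markov's inequality, the ideal run has $\mathrm{err}(x)>\epsilon$ with probability at most $0.0925$.

### 5.4. Round count and agreement with the ideal run

A level-$j$ call has $\Lambda\ell+1$ windows. By Lemmas 1 and 2, it takes
$$\tilde{\mathcal O}\big(2^j\sqrt{\Delta/\delta}\;\Phi^{-1}(1+1/(\beta\delta))\big)$$
rounds. Each of the $2S$ stages makes $2^{J-j}$ calls at each level $j<J$, and there are $2S+1$ calls at level $J$. Since $2^J=\tilde{\mathcal O}(GR/\epsilon)$, this gives the first term of Theorem 1.

In Step 5, an agent is live with probability at least $an/2$ in a short window, and at least $1/2$ in any other window. So, except with probability $\mathcal O(Ne^{-\Lambda})$, every agent is live once and ON again afterwards within $\tilde{\mathcal O}(1/\alpha+1/(\beta\delta))$ rounds.

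All agents know the initial record. By induction over the windows, live agents hold the ideal record and values unless one of the following occurs.

1. *Some link is never active in an exact window.* This has probability at most $N^2e^{-\Lambda}$ per window.

2. *A sampled source is not heard.* This requires a Poisson variable of mean $4m$ to be less than $m$. It has probability at most $e^{-m}\le e^{-\Lambda}$ per row.

3. *A live agent misses the record in a hand-over window.* The previous window may have a different precision. If it was short, its hold probability satisfies $\eta ab\ge4\Lambda/d$. Otherwise $\eta\ge1/4$, which suffices for both hearing bounds in the proof of Lemma 2. So in a short or long hand-over window, each neighbor is heard independently with probability at least $4\Lambda/d$. In an exact hand-over window, either all agents hold the record already, or each does so independently with probability at least $4\Lambda/d$. Apart from event 1, the probability of a miss is at most $e^{-4\Lambda}$ per agent.

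4. *Some agent's rounded value differs from the ideal answer.* Two numbers $x,x'$ are rounded differently by (8) with probability at most $|x-x'|/\zeta$. The final values have expected $\mathrm{Var}_\pi$ at most $2^{-\Lambda}(\Delta/\delta)\|v\|_N^2$, and $\pi_i\ge N^{-2}$. The probability per call is therefore at most
$$2^{J+3}N^3M\,2^{-\Lambda/2}\,\mathbb E\big[\|v\|_N/\sigma\big].$$
For nonzero $\mathsf{Diff}$ calls, $\|v\|_N/\sigma\le\kappa$. For the other calls, $\mathbb E\|v\|_N^2\le4L\kappa\epsilon_0+4G^2\le10\kappa G^2$.

The number of windows is at most a polynomial in $N$, $1/\beta$, $GR/\epsilon$ and $\Lambda$. For a large enough constant $C$, a union bound makes the total probability of all these exceptions at most $0.005$. Together with Section 5.3, this proves Theorem 1. ∎

## 6. PROOFS OF THE LOWER BOUNDS

### 6.1. Proof of Theorem 2

Choose disjoint sets $\mathcal A,\mathcal B$ of $N_0=\lceil N/4\rceil$ agents at distance $D$. Put
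$$g=G/\sqrt{8M},\qquad E_i=I,\qquad q=Ng\,\mathbf e_1.$$
Define *arcs* $\mathbf a_n=\mathbf e_n-\mathbf e_{n+1}$ for $n<M$, and $\mathbf a_M=\mathbf e_M$. Agents in $\mathcal A$ own the odd arcs, agents in $\mathcal B$ own the even arcs, and the others own none. Let $\phi_i$ be the indicator function of the set of combinations of the agent's own arcs with coefficients in $[0,Ng/N_0]$.

Taking all coefficients maximal gives a solution, with $y^\star=0$ and
$$\frac1N\sum_i\|r_i(x_i^\star)\|^2\le\frac1N\sum_i\|x_i^\star\|^2\le8g^2M=G^2.$$
So Assumption 1 holds.

An output outside the domain has infinite error. For an output in the domain, suppose that the coefficients of some arc $\mathbf a_n$ sum to at most $Ng/2$. Then the first $n$ coordinates of $\frac1N\sum_ir_i(x_i)$ sum to at most $-g/2$, so
$$\mathrm{err}(x)\ge\frac{Rg}{2\sqrt M}>\epsilon. \tag{16}$$
Suppose now that a method succeeds in $k$ rounds with probability $9/10$.

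**Information must travel back and forth.** Subproblem (2) is a projection, and an agent's arcs have disjoint supports. If its largest known coordinate is $n$, local solves can raise this only to $n+1$, and only if the agent owns $\mathbf a_n$.

By (16), success requires some agent to learn coordinate $M$. Tracing back, information must visit owners of $\mathbf a_1,\dots,\mathbf a_{M-1}$ in this order. So there is a walk of
$$n_*=D(M-2)\ge DGR/(24\epsilon)$$
links that are active in strictly increasing rounds. In particular, $k\ge n_*$. The probability that such a walk exists is at most
$$N\Delta^{n_*}\binom{k}{n_*}\beta^{n_*}\le N\Big(\frac{e\beta\Delta k}{n_*}\Big)^{n_*}.$$
If $n_*\ge\log_2(2N)$, this forces $k>n_*/(2e\beta\Delta)$.

**Most agents must be contacted.** In one round, an agent has an active link with probability at most $\theta=\min\{\alpha,\beta\Delta\}$. If $k\le1/(4\theta)$, then with probability at least $1/2$, at most half of $\mathcal B$ is ever contacted. The other agents of $\mathcal B$ know only coordinate 1 and output zero, so (16) applies to $\mathbf a_2$. Hence
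$$k>\tfrac14\max\{1/\alpha,\,1/(\beta\Delta)\}.$$
When $n_*<\log_2(2N)$, this also gives $k>n_*/(4\beta\Delta\log_2(2N))$. Combining the bounds proves the theorem. ∎

### 6.2. Proof of Proposition 1

Use the same instance without bounds on the coefficients. Each $\phi_i$ is now the indicator of a subspace, with orthogonal projector $O_i$. Then (3) reads
$$x_i=O_i(q/N-2cd_i\bar z_i),\qquad y_i=(I-O_i)\big(\bar z_i-q/(2cNd_i)\big).$$
The failure-free update $\mathcal T$ of $z$ is therefore affine. Each link is active with probability $\beta$, independently of the past, so
$$\mathbb Ez^k=\sum_n\binom kn\beta^n(1-\beta)^{k-n}\,\mathcal T^n(0).$$

Let $x_i^{[n]}$ be the value of (3) at $\mathcal T^n(0)$. By (4), $\mathcal T$ increases $\max\|z_{ij}\|$ to at most $2\max\|z_{ij}\|+g/(2c)$. This gives $\|x_i^{[n]}\|\le\Delta2^ng$. For $n<n_*$, the walk argument shows that $x_i^{[n]}$ does not use $\mathbf a_M$, so its coordinates sum to zero.

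An agent's ON state is independent of the current $z$. Hence $\mathbb Ex_i^k$, and likewise the expected running average, is a convex combination of zero and the values of (3) at $\mathbb Ez^{k'}$ for $k'<k$. For $k\le n_*/(4e\beta)$, its coordinate sum has absolute value at most
$$\sqrt M\,\Delta g\sum_{n\ge n_*}\binom kn(2\beta)^n\le\sqrt M\,\Delta g\,2^{1-n_*}\le g/2,$$
provided that $2^{M-2}\ge4\Delta\sqrt M$. The coordinates of $q/N$ sum to $g$. The expected average residual therefore has norm at least $g/(2\sqrt M)>\epsilon/R$. ∎

## 7. CONCLUSIONS

The $1/\beta$ slowdown observed in [1] is real for randomized DC-ADMM, but a dense network does not force it. On the nearly regular networks of Corollary 1, the optimal slowdown among zero-respecting methods is $1+1/(\beta\Delta)$, up to logarithms and an additive $1/\alpha$ rounds. The relevant quantity is thus the expected number of active links per agent.

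The bounds need not match on an individual graph with narrow bottlenecks or very unequal degrees. The method also relies on independent failures with known probabilities, and its constants and logarithmic factors have not been optimized.
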